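\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\DeclareMathOperator{\flow}{flow}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Max-Flow Min-Cut for Vector-Valued Flows in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

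\begin{document}
\maketitle

\begin{abstract}
A network can route a scalar demand whenever no cut is overloaded. This criterion fails for vector-valued demands, where each edge capacity bounds a norm of the flow vector. In this paper, we determine by how much it can fail. Our main result is that, for undirected networks with $n$ nodes and flows in $\R^p$ measured in the $\ell_q$ norm with $1\le q\le2$, the worst-case gap between flows and cuts is $\min\{\sqrt p,(\log n)^{1/q}\}$ up to absolute constants. We also show that, for every norm, the worst-case gap over networks of all sizes is exactly the projection constant of that norm. The proofs use a dual inequality that resembles the compatibility condition used to analyze the network Lasso. The results give the worst-case loss of affine routing under box and ellipsoidal uncertainty, and an optimal guarantee for solving the network Lasso by graph cuts.
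\end{abstract}

\section{Introduction}

Many networks carry several quantities over the same edges. Examples are communication networks shared by several commodities \cite{Hu,LR,ChenYe}, and supply networks whose flows respond to several uncertain parameters \cite{BenTal,PossRaack}. The dual variables of the network Lasso (nLasso) are of the same kind \cite{Hallac}. In each case an edge carries a vector in $\R^p$, and its capacity bounds a norm of that vector.

A demand can be routed only if the net demand of each set of nodes is no larger, in norm, than the capacity leaving the set. For $p=1$ this cut condition is also sufficient \cite{FF,Gale}. It remains sufficient for two commodities \cite{Hu}. In general the capacities have to be enlarged by some factor, which is called the flow-cut gap.

The order of the gap is known when the norm is $\ell_1$ and each of the $p$ commodities has a single source and a single sink. On networks with $n$ nodes it is then $\Theta(\log\min\{p,n\})$ \cite{LR,LLR,AR}. This theory does not cover commodities with many sources and sinks. Nor does it cover the Euclidean norm, which is the one that arises in nLasso and from ellipsoidal uncertainty.

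For general demands, the best upper bounds that we know of are $O(\log n)$, from oblivious routing \cite{Racke}, and the projection constant of the norm, which is at most $\sqrt p$ \cite{KS}. In the other direction, a discrete form of Kislyakov's argument \cite{Kislyakov} (see also \cite{NS}) gives a Euclidean gap of order $\sqrt{\log n}$ on planar grids, with $p$ of order $n$. These bounds leave open whether the Euclidean gap can reach $\log n$. They also leave open whether the gap grows like $\log p$ or like $\sqrt p$ in the number of commodities.

Our question is suggested by the analysis of localized linear regression by Jung and Tran \cite{JT}. They reduce the accuracy of nLasso to a network compatibility condition. This is a single total variation inequality that must hold for all vector-valued graph signals. They propose to certify it by scalar network flows, at the price of a factor $\sqrt p$. The flow-cut gap is exactly the price of such a passage from scalar to vector-valued signals, and we compute it in that form.

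{\bf Contribution.} We determine the gap up to absolute constants, jointly in $p$, $n$ and $q$, for all $\ell_q$ norms with $1\le q\le 2$ (Theorem \ref{thm_main}). It is $\Theta(\min\{\sqrt p,\log n\})$ for $p$ commodities and $\Theta(\min\{\sqrt p,\sqrt{\log n}\})$ for the Euclidean norm. When the size of the network is unrestricted, we determine the gap exactly for every norm (Theorem \ref{thm_exact}).

Several tools come from earlier work. The upper bound uses the heat kernel and entropy estimate with which Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS} sharpened the localization theorem for electrical flows of \cite{SRS}. The networks in our lower bound are a variant of the diamondfold spaces of Lee and Sidiropoulos \cite{LS}. One step in their analysis follows the martingale proof of Fefferman's inequality \cite{Garsia}. Theorem \ref{thm_exact} is a counterpart for flows of Rieffel's theorem on Lipschitz extension \cite{Rieffel}, and it uses averaging over translations as in \cite{Lindenstrauss}. We prove all of these steps in the form in which we need them.

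{\bf Notation.} We write $X$ for $\R^p$ with a norm $\|\cdot\|$, and $\|\cdot\|_*$ for the dual norm. The space $\R^p$ with the $\ell_q$ norm $\|\cdot\|_q$ is $\ell_q^p$. The exponent $r$ is always given by $1/q+1/r=1$. The indicator function of a set $\cl$ is $\mathcal I_{\cl}$.

\section{Problem Formulation}

Let $\graph=(\nodes,\edges,\mathbf A)$ be a finite undirected graph with capacities $A_e>0$. For $\cl\subseteq\nodes$, let $A(\partial\cl)$ be the total capacity of the edges with exactly one endpoint in $\cl$. We fix an orientation of each edge. If $e$ points from $i$ to $j$ and $f$ is a scalar or vector-valued function on $\nodes$, we put $\nabla_ef:=f(i)-f(j)$.

A \emph{demand} $\vb$ assigns a vector $\vb^{(i)}\in X$ to each node, with sum zero on each connected component. We identify it with the linear map
\[
\vb(f):=\sum_{i\in\nodes}f(i)\,\vb^{(i)},\qquad f:\nodes\to\R .
\]
A \emph{flow} assigns a vector $\vu^{(e)}\in X$ to each edge. It routes $\vb$ if the net outflow at each node $i$ is $\vb^{(i)}$, that is, if
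\begin{equation}\label{eq_route}
\vb(f)=\sum_{e\in\edges}(\nabla_ef)\,\vu^{(e)}\quad\text{for all } f:\nodes\to\R .
\end{equation}
The congestion of the flow is $\max_e\|\vu^{(e)}\|/A_e$. Let $\flow(\vb)$ be the least congestion of a flow that routes $\vb$. Let $\cut(\vb)$ be the least $\kappa\ge0$ such that
\[
\|\vb(\mathcal I_{\cl})\|\le\kappa\,A(\partial\cl)\quad\text{for all }\cl\subseteq\nodes .
\]
Parallel edges can be merged without changing either quantity, so we allow them.

Taking $f=\mathcal I_{\cl}$ in \eqref{eq_route} shows that $\cut(\vb)\le\flow(\vb)$. For $n\ge2$, the \emph{flow-cut gap} is
\[
\gamma(X,n):=\sup\ \flow(\vb)/\cut(\vb),
\]
where the supremum is over all graphs with at most $n$ nodes and all nonzero demands. For $X=\ell_1^p$, the coordinates are $p$ commodities that share the capacities additively. Each commodity may have any number of sources and sinks.

\section{Network Compatibility}

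A graph signal $\vw$ assigns a vector $\vw^{(i)}\in\R^p$ to each node. We measure its total variation (TV) in the dual norm,
\[
\tv{\vw}:=\sum_{e\in\edges}A_e\|\nabla_e\vw\|_* .
\]
For the Euclidean norm this is the nLasso penalty. For a scalar signal we put $\tv f:=\sum_eA_e|\nabla_ef|$. The next definition resembles the compatibility condition of \cite{JT}.

\begin{definition}\label{def_comp}
A demand $\vb$ is compatible with a class of graph signals, with constant $L\ge0$, if every signal $\vw$ in the class satisfies
\begin{equation}\label{eq_comp}
\langle\vb,\vw\rangle:=\sum_{i\in\nodes}\big(\vb^{(i)}\big)^T\vw^{(i)}\le L\tv{\vw}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem_dual}
The least constant for the class of all graph signals is $\flow(\vb)$. The least constant for the class of signals $\va\,\mathcal I_{\cl}$, with $\va\in\R^p$ and $\cl\subseteq\nodes$, is $\cut(\vb)$. Moreover,
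\begin{equation}\label{eq_coarea}
\|\vb(f)\|\le\cut(\vb)\tv f\quad\text{for all }f:\nodes\to\R .
\end{equation}
\end{lemma}

\begin{proof}
The demands that can be routed with congestion at most $L$ form a compact convex set. By \eqref{eq_route}, its support function at $\vw$ is the maximum of $\sum_e(\nabla_e\vw)^T\vu^{(e)}$ subject to $\|\vu^{(e)}\|\le LA_e$. This maximum is $L\tv{\vw}$, which proves the first claim. The second follows from $\tv{\va\,\mathcal I_{\cl}}=\|\va\|_*A(\partial\cl)$. For the third we may assume $f\ge0$, since $\vb$ vanishes on constants. Then $f=\int_0^\infty\mathcal I_{\{f>t\}}\,dt$ and $\tv f=\int_0^\infty A(\partial\{f>t\})\,dt$.
\end{proof}

The gap therefore measures how much is lost when \eqref{eq_comp} is tested only on signals that consist of a single cluster.

A first bound on this loss comes from the (absolute) \emph{projection constant} $\Lambda(X)$. This is the least $\Lambda$ such that every linear map $T:Z\to X$, defined on a subspace $Z$ of a finite-dimensional normed space $W$, has a linear extension to $W$ of norm at most $\Lambda\|T\|$ \cite{TJ}. It satisfies $\Lambda(X)\le\sqrt p$ \cite{KS}.

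By \eqref{eq_coarea}, the map $(A_e\nabla_ef)_{e\in\edges}\mapsto\vb(f)$ is well defined on a subspace of $\ell_1^{|\edges|}$ and has norm at most $\cut(\vb)$. Extend it, and let $\vu^{(e)}$ be $A_e$ times the image of the $e$th unit vector. This flow satisfies \eqref{eq_route}, and so
\begin{equation}\label{eq_easy}
\gamma(X,n)\le\Lambda(X)\le\sqrt p .
\end{equation}

\section{Gap Analysis for Vector Flows}

Our main result gives the order of the gap in all three parameters.

\begin{theorem}\label{thm_main}
There is an absolute constant $c>0$ such that, for all $p\ge1$, $n\ge2$ and $1\le q\le2$,
\[
c\min\big\{\sqrt p,\ (\ln n)^{1/q}\big\}\ \le\ \gamma(\ell_q^p,n)\ \le\ \min\big\{\sqrt p,\ (2\ln n)^{1/q}\big\}.
\]
\end{theorem}

For $q=2$, the cut condition guarantees a flow of congestion at most $\sqrt{2\ln n}$ in every dimension. This order is attained already in dimension $p=O(\log n)$. Since $\flow(\vb)$ is the value of a second-order cone program, that program also estimates $\cut(\vb)$ within a factor $\sqrt{2\ln n}$.

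For $q=1$, commodities with many sources and sinks behave very differently from source-sink pairs. A gap of order $\log n$ requires $n^{\Omega(1)}$ pairs \cite{LLR,AR}. By Theorem \ref{thm_main}, order $\log^2n$ general commodities are necessary and sufficient.

Our second result shows that the first inequality in \eqref{eq_easy} is sharp for every norm as $n\to\infty$.

\begin{theorem}\label{thm_exact}
Every finite-dimensional real normed space $X$ satisfies $\sup_n\gamma(X,n)=\Lambda(X)$.
\end{theorem}

The projection constants of $\ell_1^p$ and $\ell_2^p$ are known \cite{Grunbaum,Rutovitz}. With independent uniform signs $\epsilon_1,\ldots,\epsilon_p$, they are
\[
\Lambda(\ell_1^p)=\E|\epsilon_1+\cdots+\epsilon_p|,\qquad
\Lambda(\ell_2^p)=\frac{2\,\Gamma(p/2+1)}{\sqrt\pi\,\Gamma((p+1)/2)} .
\]
Both are asymptotic to $\sqrt{2p/\pi}$. The exact gap for two commodities is $1$, in agreement with \cite{Hu}. For three or four commodities it is $3/2$. For Euclidean flows it is $4/\pi$ in the plane and $3/2$ in three dimensions. Finally, $\Lambda(X)=1$ holds if and only if $X$ is isometric to $\ell_\infty^p$ \cite{Nachbin}. These are therefore the only norms for which the cut condition is always sufficient.

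Theorem \ref{thm_exact} covers $q>2$ as well. We do not determine the dependence on $n$ in that range.

\section{Applications}

We apply Theorem \ref{thm_main} to one problem in robust optimization and one in learning over networks.

{\bf Affine Routing.} Suppose that the scalar demand at node $i$ is $d_0(i)+\vz^T\vb^{(i)}$, with an uncertain parameter $\vz\in\R^p$ that satisfies $\|\vz\|_r\le1$. Ellipsoidal uncertainty corresponds to $r=2$, and box uncertainty to $r=\infty$. Dynamic routing chooses a separate flow for each $\vz$. Affine routing requires the flow to be an affine function of $\vz$, which makes capacity planning tractable \cite{BenTal,PossRaack}. For general two-stage problems, affine policies can lose a polynomial factor \cite{BG}.

\begin{corollary}
Let $2\le r\le\infty$. If there is a dynamic routing with congestion at most $1$, then there is an affine routing with congestion at most $1+\min\{\sqrt p,(2\ln n)^{1-1/r}\}$. This is optimal up to an absolute constant for all $p$, $n$ and $r$.
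\end{corollary}

\begin{proof}
The cut conditions for $\vz$ and $-\vz$ give $\cut(\vb)\le1$ in $\ell_q^p$. Let $u_0$ route $d_0$ with congestion at most $1$, and let $\vu$ be an optimal flow for $\vb$. By Theorem \ref{thm_main}, the routing $u_0^{(e)}+\vz^T\vu^{(e)}$ has the stated congestion.

Conversely, take $d_0=0$ and any $\vb$ with $\cut(\vb)=1$. Every scenario can be routed with congestion at most $1$, by the case $p=1$ of \eqref{eq_easy}. The linear part of an affine routing is a vector flow for $\vb$. Comparing $\vz$ with $-\vz$ shows that its congestion is at most that of the routing. Hence every affine routing has congestion at least $\flow(\vb)$.
\end{proof}

{\bf Network Lasso by Graph Cuts.} Let $\widehat E$ be a convex differentiable loss on graph signals, and let $\lambda>0$. With the Euclidean norm, nLasso minimizes $\widehat E(\vw)+\lambda\tv{\vw}$. Cut pursuit methods look for descent directions that are described by cuts \cite{LO,RL}. For $p=1$, a signal without such a direction is optimal. The gap gives the corresponding guarantee for $p>1$.

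\begin{corollary}
Suppose that no update $\widehat\vw\mapsto\widehat\vw+\va\,\mathcal I_{\cl}$ decreases the nLasso objective on a graph with at most $n$ nodes. Then, with $\gamma=\gamma(\ell_2^p,n)\le\min\{\sqrt p,\sqrt{2\ln n}\}$,
\begin{equation}\label{eq_pursuit}
\widehat E(\widehat\vw)+\lambda\tv{\widehat\vw}\le\widehat E(\vw)+\gamma\lambda\tv{\vw}\quad\text{for all }\vw .
\end{equation}
No smaller factor is valid for all such graphs and losses.
\end{corollary}

\begin{proof}
Let $\edges_0$ consist of the edges with $\nabla_e\widehat\vw=0$, and let $\|\cdot\|_{\edges_0}$ be their contribution to the TV. The function $H(\vw):=\widehat E(\vw)+\lambda(\tv{\vw}-\|\vw\|_{\edges_0})$ is convex, and it is differentiable at $\widehat\vw$. Let $\vb$ be its negative gradient there. The hypothesis, applied with small $\va$, shows that $\vb$ is a demand on $(\nodes,\edges_0)$ with $\cut(\vb)\le\lambda$. Convexity and Lemma \ref{lem_dual} give
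\[
H(\widehat\vw)\le H(\vw)+\langle\vb,\vw-\widehat\vw\rangle\le H(\vw)+\gamma\lambda\|\vw\|_{\edges_0},
\]
which implies \eqref{eq_pursuit}.

For the last claim, take any $\vb$ with $\cut(\vb)=\lambda$, and let $\widehat E(\vw)=\frac12\sum_i\|\vw^{(i)}-\vb^{(i)}\|_2^2$. Then $\widehat\vw=0$ satisfies the hypothesis. Suppose that \eqref{eq_pursuit} holds with a factor $\gamma'$. Applying it to $\varepsilon\vw$ and letting $\varepsilon\downarrow0$ gives \eqref{eq_comp} with $L=\gamma'\lambda$. Thus $\gamma'\ge\flow(\vb)/\cut(\vb)$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}}

\subsection{Upper Bound}

In view of \eqref{eq_easy}, it remains to prove the bound $(2\ln n)^{1/q}$. We treat the components separately, so we may assume that $\graph$ is connected and has at least two nodes. Let $\cut(\vb)\le1$. We will show that
\begin{equation}\label{eq_goal}
\langle\vb,\vw\rangle\le(2\ln n)^{1/q}\sum_eA_ed_e
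\end{equation}
whenever $d_e>0$ and $\|\nabla_e\vw\|_r\le d_e$ for all edges. Letting $d_e$ decrease to $\|\nabla_e\vw\|_r$ and applying Lemma \ref{lem_dual} then gives the result. By scaling, assume that $\sum_eA_ed_e=1$.

{\bf Decomposition into scalar signals.} Put
\[
\nu_e:=A_ed_e,\qquad c_e:=A_e/d_e,\qquad \pi_i:=\tfrac12\sum_{e\ni i}\nu_e .
\]
Then $\nu$ and $\pi$ are probability measures on $\edges$ and $\nodes$, and $A_e^2=c_e\nu_e$. Let $Q(f,g):=\sum_ec_e\nabla_ef\,\nabla_eg$. Let $\Delta$ be the self-adjoint operator on $L^2(\pi)$ with $Q(f,g)=\langle\Delta f,g\rangle_\pi$. For $t>0$ and $x\in\nodes$, define the heat kernel
\[
\psi_{t,x}:=e^{-t\Delta}\big(\mathcal I_{\{x\}}/\pi_x\big).
\]
It is a strictly positive, nonconstant probability density with respect to $\pi$.

We have $Q(f,\psi_{t,x})=(e^{-t\Delta}\Delta f)(x)$ and $\sum_x\pi_xg(x)\psi_{t,x}=e^{-t\Delta}g$. Diagonalizing $\Delta$ therefore gives
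\begin{align}
2\int_0^\infty\sum_x\pi_x\,Q(f,\psi_{t,x})\,\psi_{t,x}\,dt&=f-\sum_i\pi_if(i),\label{eq_repr}\\
2\int_0^\infty\sum_x\pi_x\,Q(f,\psi_{t,x})^2\,dt&=Q(f,f).\label{eq_pars}
\end{align}

{\bf Entropy estimate.} This step is the one taken from \cite{GNS}. All $\alpha,\beta>0$ satisfy $(\alpha-\beta)^2\le\frac{\alpha+\beta}2(\alpha-\beta)(\ln\alpha-\ln\beta)$. For $\psi=\psi_{t,x}$, the Cauchy--Schwarz inequality thus yields
\[
\tv\psi^2\le\Big(\sum_{e=\{i,j\}}\nu_e\frac{\psi(i)+\psi(j)}2\Big)\,Q(\psi,\ln\psi)=Q(\psi,\ln\psi).
\]
The right side is minus the time derivative of $\sum_i\pi_i\psi(i)\ln\psi(i)$. This sum tends to $\ln(1/\pi_x)$ as $t\to0$, and to $0$ as $t\to\infty$. Hence the measure $\mu$ on $(0,\infty)\times\nodes$ with density $2\pi_x\tv{\psi_{t,x}}^2$ has total mass
\begin{equation}\label{eq_mass}
|\mu|\le2\sum_x\pi_x\ln(1/\pi_x)\le2\ln n .
\end{equation}

{\bf Interpolation.} For a function $g$ on the edges, define
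\[
(Ug)(t,x):=\frac{\sum_eA_e\,g_e\,\nabla_e\psi_{t,x}}{\tv{\psi_{t,x}}}.
\]
Clearly $\|Ug\|_{L^\infty(\mu)}\le\|g\|_{L^\infty(\nu)}$.

The numerator is the inner product in $L^2(\nu)$ of $g$ and $(\nabla_e\psi_{t,x}/d_e)_e$. Let $(\nabla_ef/d_e)_e$ be the orthogonal projection of $g$ onto the space of all edge functions of this form. Then the numerator equals $Q(f,\psi_{t,x})$, and \eqref{eq_pars} gives
\[
\|Ug\|_{L^2(\mu)}^2=Q(f,f)\le\|g\|_{L^2(\nu)}^2 .
\]
Both bounds also hold for complex $g$. By the Riesz--Thorin theorem, $U$ is a contraction from $L^r(\nu)$ to $L^r(\mu)$ for $2\le r\le\infty$.

Let $w_k$ and $b_k$ be the $k$th coordinates of $\vw$ and $\vb$, and put $g_k:=(\nabla_ew_k/d_e)_e$. Apply $b_k$ to \eqref{eq_repr} with $f=w_k$, and sum over $k$. With H\"older's inequality and \eqref{eq_coarea}, we obtain
\[
\langle\vb,\vw\rangle=\int\sum_k(Ug_k)\,\frac{b_k(\psi_{t,x})}{\tv{\psi_{t,x}}}\,d\mu\le\int\big\|(Ug_k)_k\big\|_r\,d\mu .
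\]
If $r=\infty$, the last integrand is at most $1$. If $r<\infty$, the last integral is at most
\[
|\mu|^{1/q}\Big(\sum_k\|Ug_k\|_{L^r(\mu)}^r\Big)^{1/r}
\le|\mu|^{1/q}\Big(\sum_e\nu_e\frac{\|\nabla_e\vw\|_r^r}{d_e^r}\Big)^{1/r}\le|\mu|^{1/q}.
\]
In both cases \eqref{eq_mass} gives \eqref{eq_goal}.

\subsection{Lower Bound}

Fix integers $m\ge1$ and $h\ge0$, and put $s:=2^h$. We construct a graph with at most $8^ms$ nodes and a demand in $\ell_q^{ms}$ such that
\begin{equation}\label{eq_lower}
\flow(\vb)/\cut(\vb)\ge\tfrac1{128}\min\big\{m^{1/q},\sqrt{ms}\big\}.
\end{equation}

{\bf The network.} Let $\mathbb T:=(\Z/2^m\Z)^2$, with unit vectors $e_1,e_2$. For $1\le j\le m+1$ put $\delta_j:=2^{m+1-j}$. The \emph{cells of level $j$} are the translates of $\{0,\ldots,\delta_j-1\}^2$ by vectors in $(\delta_j\Z)^2$. They partition $\mathbb T$. The \emph{wall of level $j$} is
\[
W_j:=\{x\in\mathbb T:\ \delta_j\text{ divides }x_1\text{ or }x_2\}.
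\]
Note that $W_1\subseteq W_2\subseteq\cdots$.

Take one copy of the grid $\mathbb T$ for each sign vector $\sigma=(\sigma_{1-h},\ldots,\sigma_m)\in\{\pm1\}^{m+h}$. Its edges join $(x,\sigma)$ to $(x+e_1,\sigma)$ and to $(x+e_2,\sigma)$, and each has capacity $1/(8^ms)$. We identify $(x,\sigma)$ with $(x,\sigma')$ if $\sigma$ and $\sigma'$ differ only in coordinates $j\ge1$ for which $x\in W_j$.

A scalar signal is thus a function $f(x,\sigma)$ that does not depend on $\sigma_j$ when $x\in W_j$. Let $\E$ denote the uniform average over $(x,\sigma)$, and $\E_x$ the average over $x$ alone. Write $\sigma_{<j}$ for the signs with index less than $j$. Put $D_if(x,\sigma):=f(x+e_i,\sigma)-f(x,\sigma)$ and $Df:=(D_1f,D_2f)$. Then
\[
\tv f=\E\|Df\|_1\ge\E\|Df\|_2 .
\]

{\bf The demand.} The $ms$ coordinates are indexed by pairs $(j,I)$ with $1\le j\le m$ and $I\subseteq\{j-h,\ldots,j-1\}$. With $\chi_I:=\prod_{i\in I}\sigma_i$, we set
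\[
b_{j,I}(f):=\delta_j^{-1}\,\E[\chi_I\,\sigma_j\,f].
\]
We will prove that every scalar signal satisfies
\begin{equation}\label{eq_cutbound}
\|\vb(f)\|_q\le4B\tv f,\qquad B:=\max\big\{s^{1/q},(ms)^{1/q-1/2}\big\}.
\end{equation}
In particular, $\vb$ sums to zero on each component, and $\cut(\vb)\le4B$.

{\bf Local slopes.} Fix $f$. For $1\le j\le m+1$, let $M_j(x,\sigma)\in\R^2$ be the average of $Df(\cdot,\sigma)$ over the cell of level $j$ that contains $x$. By telescoping, $M_j$ involves only values of $f$ on $W_j$. Since the walls are nested, $M_j$ depends on $\sigma$ only through $\sigma_{<j}$. Put
\[
N_j(\sigma):=\E_x\|M_j\|_2,
\]
with $N_0:=0$ and $N_j:=N_{m+1}$ for $j>m+1$. By Jensen's inequality, $N_j(\sigma)$ is nondecreasing in $j$ for every fixed $\sigma$. Also $M_{m+1}=Df$, so $\E N_{m+1}\le\tv f$.

Choose an orthonormal basis $u_j,v_j$ of $\R^2$ with $M_j=\|M_j\|_2u_j$. We let it depend only on $\sigma_{<j}$ and on the cell of level $j$. For $j<k\le m+1$ we have $\E_x[u_j^TM_k]=N_j$. Jensen's inequality, applied to the vector $(u_j^TM_k,|v_j^TM_k|)$, now gives
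\begin{equation}\label{eq_pyth}
\big(\E_x|v_j^TM_k|\big)^2\le N_k^2-N_j^2\le2N_k(N_k-N_j).
\end{equation}

{\bf Summation by parts.} Fix $j\le m$. Let $y_j(x)\in\R^2$ be the position of $x$ relative to the centroid of its cell of level $j$, divided by $\delta_j$. Suppose that $g:\mathbb T\to\R$ vanishes on $W_j$. Summing by parts over a cell $C$ of level $j$ gives
\[
\sum_{x\in C}y_j(x)\,Dg(x)^T=-\delta_j^{-1}\Big(\sum_{x\in C}g(x)\Big)\mathbf I_2,
\]
where $\mathbf I_2$ is the identity matrix. Indeed, the off-diagonal entries telescope to zero, and the diagonal entries have no boundary terms.

We apply this to $g=f(\cdot,\sigma)-f(\cdot,\sigma')$, where $\sigma'$ is $\sigma$ with the sign $\sigma_j$ flipped. The unit vector $v_j$ is constant on $C$ and is the same for $\sigma$ and $\sigma'$. Multiplying by $v_j$ on both sides and averaging shows that every function $\alpha$ of $\sigma_{<j}$ satisfies
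\[
\delta_j^{-1}\E[\alpha\,\sigma_jf]=-\E\big[\alpha\,\sigma_j\,(v_j^Ty_j)\,(v_j^TDf)\big].
\]
The binary expansion of the position in a cell reads $y_j=\sum_{t=1}^{m+1-j}2^{-t-1}\eta_{j,t}$, where $\eta_{j,t}(x)\in\{\pm1\}^2$ is constant on cells of level $j+t$. In the term with index $t$ we may therefore replace $Df$ by $M_{j+t}$. Since $|v_j^T\eta_{j,t}|\le\sqrt2$, inequality \eqref{eq_pyth} yields
\begin{equation}\label{eq_level}
\delta_j^{-1}\big|\E[\alpha\,\sigma_jf]\big|\le\sum_{t\ge1}2^{-t}\,\E\Big[|\alpha|\sqrt{N_{j+t}(N_{j+t}-N_j)}\Big].
\end{equation}

{\bf Summing over levels.} Let $\vz=(z_{j,I})$ satisfy $\|\vz\|_r\le1$, and put $\alpha_j:=\sum_Iz_{j,I}\chi_I$. By \eqref{eq_level} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_cs}
|\vz^T\vb(f)|\le\sum_{t\ge1}2^{-t}\Big(\E\sum_{j=1}^m\alpha_j^2N_{j+t}\Big)^{1/2}\Big(\E\sum_{j=1}^m(N_{j+t}-N_j)\Big)^{1/2}.
\end{equation}
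The second expectation is at most $t\,\E N_{m+1}\le t\tv f$, by telescoping.

We turn to the first expectation. The functions $\chi_I$ are orthonormal and $r\ge2$, so H\"older's inequality gives
\[
\E\alpha_j^2\le s^{2/q-1},\qquad\sum_j\E\alpha_j^2\le(ms)^{2/q-1}.
\]
The function $\alpha_j^2$ is nonnegative and depends only on the $h$ signs $\sigma_{j-h},\ldots,\sigma_{j-1}$. Fixing one of them at most doubles its mean. Hence $\E[\alpha_j^2\mid\sigma_{<k}]$ is at most $s\,\E\alpha_j^2$ for $j\le k$, and at most $(1+s2^{k-j})\E\alpha_j^2$ for $j>k$. It follows that
\[
\sum_{j\ge k-t}\E[\alpha_j^2\mid\sigma_{<k}]\le(t+2)s^{2/q}+(ms)^{2/q-1}\le(t+3)B^2,
\]
where $j$ ranges within $\{1,\ldots,m\}$. The increment $N_k-N_{k-1}$ is a nonnegative function of $\sigma_{<k}$. Therefore
\[
\E\sum_j\alpha_j^2N_{j+t}
=\sum_{k=1}^{m+1}\E\Big[(N_k-N_{k-1})\sum_{j\ge k-t}\E[\alpha_j^2\mid\sigma_{<k}]\Big]\le(t+3)B^2\tv f .
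\]
We insert both bounds into \eqref{eq_cs} and use $\sum_{t\ge1}2^{-t}\sqrt{t(t+3)}\le\sum_{t\ge1}2^{-t}(t+3/2)<4$. This proves \eqref{eq_cutbound}.

{\bf A vector-valued test signal.} Define $\vw$ by
\[
w_{j,I}(x,\sigma):=\chi_I\,\sigma_j\,\dist(x,W_j),
\]
with the graph distance on $\mathbb T$. This respects the identifications: $w_{j,I}$ involves no sign with index above $j$, and it vanishes on $W_k$ for $1\le k\le j$.

Each coordinate changes by at most $1$ along an edge, so $\tv{\vw}\le2(ms)^{1/r}$. At least a quarter of the points of $\mathbb T$ have distance at least $\delta_j/4$ from $W_j$. Hence
\[
\langle\vb,\vw\rangle=\sum_{j,I}\delta_j^{-1}\,\E_x\dist(x,W_j)\ge ms/16 .
\]
Lemma \ref{lem_dual} gives $\flow(\vb)\ge(ms)^{1/q}/32$. Together with $\cut(\vb)\le4B$, this proves \eqref{eq_lower}.

{\bf Choice of parameters.} For $n<16$ the lower bound of the theorem follows from $\gamma\ge1$. For $n\ge16$, let $m:=\min\{p,\lfloor\frac14\log_2n\rfloor\}$. Let $s$ be the largest power of two that does not exceed $\min\{m,p/m\}$. Then $8^ms\le16^m\le n$ and $ms\le p$, so we can regard $\vb$ as a demand in $\ell_q^p$ by adding zero coordinates. Since $ms\ge\frac12\min\{m^2,p\}$,
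\[
\min\big\{m^{1/q},\sqrt{ms}\big\}\ge2^{-1/2}\min\big\{m^{1/q},\sqrt p\big\}.
\]
If $m=p$, then $m^{1/q}\ge\sqrt p$. Otherwise $m\ge(\ln n)/6$. In both cases \eqref{eq_lower} gives the lower bound with $c=1/1100$. \qed

\section{Proof of Theorem \ref{thm_exact}}

Put $\gamma:=\sup_n\gamma(X,n)$. By \eqref{eq_easy}, $\gamma\le\Lambda(X)$. For the converse, let $Z$ be a subspace of a finite-dimensional normed space $W$, and let $T:Z\to X$ have norm $1$. By compactness, it suffices to find extensions of $T$ with norm at most $\gamma+\varepsilon$ for every $\varepsilon>0$.

{\bf Reduction to integer subspaces of $\ell_1$.} Mapping the unit vectors of $\ell_1^M$ to a fine net in the unit sphere of $W$ gives a map $P:\ell_1^M\to W$ of norm at most $1$. Under this map each $y\in W$ has a preimage of norm at most $(1+\varepsilon)\|y\|$. Any extension of $TP$ from $P^{-1}(Z)$ to $\ell_1^M$ vanishes on $\ker P$. It therefore induces an extension of $T$, whose norm is larger by a factor of at most $1+\varepsilon$. So we may assume that $W=\ell_1^M$.

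Next, there are invertible maps $S$, arbitrarily close to the identity, for which $S^{-1}Z$ has a rational basis. We can extend $TS$ from $S^{-1}Z$ and compose with $S^{-1}$. So we may also assume that $Z=\{G\xi:\xi\in\R^d\}$, for an integer matrix $G$ with rows $g_1,\ldots,g_M\in\Z^d$.

{\bf The network.} Fix $0<\varepsilon\le1$. Let $\rho$ be the probability distribution on $\Z^d$ proportional to $e^{-\varepsilon\|x\|_2}$. For every $x\in\Z^d$ and $j\le M$, join $x$ to $x+g_j$ by an edge of capacity $\rho(x)$. Merge all points outside the box $\{-R,\ldots,R\}^d$ into one node, and delete loops. The result is a finite graph.

Its scalar signals are the functions $f$ on $\Z^d$ that are constant outside the box. With $D_jf(x):=f(x+g_j)-f(x)$, we have $\tv f=\sum_{x,j}\rho(x)|D_jf(x)|$. The vector of mean increments
\[
\overline Df:=\Big(\sum_x\rho(x)D_jf(x)\Big)_{j=1}^M
\]
satisfies $\|\overline Df\|_1\le\tv f$.

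{\bf The mean increments lie close to $Z$.} Fix a basis of $Z^\perp$ that consists of integer vectors. Each basis vector $k$ satisfies $\sum_jk_jg_j=0$. Hence there is a closed walk in $\Z^d$ that takes, for each $j$, exactly $|k_j|$ steps equal to $\operatorname{sign}(k_j)g_j$. Write its $l$th step as the pair $\{a_l,a_l+g_{j_l}\}$, traversed with sign $\theta_l=\operatorname{sign}(k_{j_l})$.

The increments of $f$ sum to zero along every translate of this walk. Averaging over translates with the weights $\rho$ gives
\[
\sum_l\theta_l\sum_x\rho(x-a_l)\,D_{j_l}f(x)=0 .
\]
Replacing $\rho(x-a_l)$ by $\rho(x)$ turns the left side into $k^T\overline Df$. Since $|\rho(x-a)-\rho(x)|\le(e^{\varepsilon\|a\|_2}-1)\rho(x)$, we get $|k^T\overline Df|\le C_0\varepsilon\tv f$. Here $C_0$ does not depend on $\varepsilon$, $R$ or $f$. Let $\Pi$ be the orthogonal projection onto $Z$. It follows that
\[
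\|\Pi\overline Df\|_1\le(1+C\varepsilon)\tv f,
\]
where $C$ again does not depend on $\varepsilon$, $R$ or $f$.

{\bf From a flow to an extension.} By the last inequality, $\vb(f):=T\Pi\overline Df$ is a demand with $\cut(\vb)\le1+C\varepsilon$. Put $L:=\gamma(1+C\varepsilon)$. By the definition of $\gamma$ and \eqref{eq_route}, there are vectors $\vv_{x,j}\in X$ of norm at most $L$ such that
\begin{equation}\label{eq_avg}
\vb(f)=\sum_{x,j}\rho(x)\,D_jf(x)\,\vv_{x,j}\quad\text{for all scalar signals }f .
\end{equation}
We take $\vv_{x,j}=0$ for the deleted loops. Let $T_R:\ell_1^M\to X$ map the $j$th unit vector to $\sum_x\rho(x)\vv_{x,j}$. Then $\|T_R\|\le L$.

Fix $\xi\in\R^d$. Let $f_R(x):=\xi^Tx$ inside the box and $f_R(x):=0$ outside. Since $\rho$ has a finite first moment, dominated convergence gives
\[
\omega_R:=\sum_{x,j}\rho(x)\,\big|D_jf_R(x)-g_j^T\xi\big|\to0\qquad(R\to\infty).
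\]
On the one hand, $\|\overline Df_R-G\xi\|_1\le\omega_R$, so $\vb(f_R)\to TG\xi$. On the other hand, \eqref{eq_avg} gives $\|\vb(f_R)-T_RG\xi\|\le L\omega_R$. Thus $T_RG\xi\to TG\xi$ for every $\xi$.

Any limit point of the bounded sequence $T_R$ is therefore an extension of $T$ with norm at most $\gamma(1+C\varepsilon)$. Since $\varepsilon$ was arbitrary, $\Lambda(X)\le\gamma$. \qed

\end{document}
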